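# Unimodality, convexity, and the continuum limit of the Lanczos spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balasubramanian, Magan and Wu describe late times in the Krylov basis by assuming that the Lanczos coefficients become continuous functions of $n/N$. They associate this property with unimodal densities of states $\rho$. We determine how far the assumption can be taken. The conditions "$\rho^{-p}$ is convex" interpolate between a concave entropy ($p\to0$) and unimodality ($p\to\infty$), and we show that the threshold is $p=2$. For $p\le2$ the coefficients converge in mean square to continuous functions, provided $\rho$ is bounded, its second moment is the limit of the spectral one, and gaps and overlaps are not exponentially small on average. For every $p>2$ we construct a one-cut random matrix theory, with polynomial potential, in which neighboring coefficients differ by order one in mean square on all but a prescribed small fraction of the chain. The threshold comes from an inequality that every gap in the local band structure of the chain must obey.

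## 1 Introduction

In the Krylov basis, any quantum evolution becomes hopping along a chain, with amplitudes given by the Lanczos coefficients $a_n,b_n$. Late times probe sites $n$ comparable to the Hilbert space dimension $N$, and so control the saturation of spread complexity [3]. Refs. [1,2] analyzed this regime by treating the coefficients as continuous functions $a(x),b(x)$ of $x=n/N$, with small fluctuations. This gave an integral equation for the density of states, a covariance of order $1/N$ in Random Matrix Theory (RMT), and a formula for the late-time plateau.

All three results depend on the continuity assumption. Ref. [1] adopts it, on numerical evidence, for Hamiltonians with a unimodal density of states. Here we ask which hypothesis on the shape of $\rho$ is really needed. A natural scale of hypotheses is

$$\rho^{-p}\ \text{is convex},\qquad 0<p<\infty,$$

with $\rho^{-p}=\infty$ where $\rho=0$. These conditions weaken as $p$ grows. Each follows from concavity of the entropy $S=\log\rho$, and each implies unimodality. For the admissible Hamiltonians and states defined in Sec. 2.2, and with limits taken in mean square, we prove that

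> *Convexity of $\rho^{-p}$ guarantees a continuous Lanczos spectrum if and only if $p\le2$.*

The closest earlier work concerns discrete orthogonal polynomials. Rakhmanov [4] showed that their zeros solve a constrained electrostatic problem, and this was extended in [5–7]. Kuijlaars [8] applied it to the Lanczos method. The solution is known to have a single band when the RMT potential is convex [9], or when $\rho$ is even and unimodal [8]. It is also well known that several bands go with oscillating coefficients [10]; see [11,12] for recent treatments of Krylov dynamics through orthogonal polynomials. Our contributions are the gap inequality, the resulting criterion for asymmetric densities, and the examples showing that the criterion is sharp.

In Sec. 2 we review the continuum formulas and state our assumptions. In Sec. 3 we attach a set of bands to each point of the chain, and show that a mean-square limit exists exactly when there is always one band. In Sec. 4 we prove the gap inequality and the case $p\le2$. In Sec. 5 we construct the random matrix theories with $p>2$. Sec. 6 contains a discussion.

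## 2 The Lanczos approach and its continuum limit

### 2.1 Lanczos coefficients and late times

Let $H$ have distinct eigenvalues $E_1,\dots,E_N$, and let the initial state have weights $w_i=|\langle E_i|\psi\rangle|^2>0$. Degenerate levels are merged as in [1]. In the Krylov basis $|K_n\rangle$, the Hamiltonian is tridiagonal, with diagonal $a_0,\dots,a_{N-1}$ and off-diagonal $b_1,\dots,b_{N-1}>0$. We set $b_0=0$. Computing the Gram determinant of the vectors $H^n|\psi\rangle$ in the Krylov and energy bases gives

$$\prod_{n=1}^{N-1}b_n^{2(N-n)}=\prod_i w_i\prod_{i\ne j}|E_i-E_j|. \tag{1}$$

A chain with constant coefficients $a,b$ has the arcsine density of states

$$\nu_{a,b}(E)=\frac1{\pi\sqrt{4b^2-(E-a)^2}},\qquad |E-a|<2b .$$

The integral equation of [1,2], which also appears in [6], is

$$\rho(E)=\int_0^1\nu_{a(x),b(x)}(E)\,dx. \tag{2}$$

Now let $w_i\propto P(E_i)$, with $P$ bounded, continuous and normalized by $\int P\rho=1$. The late-time probability of site $n$ is $\bar p_n=\sum_iw_i|\langle K_n|E_i\rangle|^2$. The plateau formula of [1] says that $N\bar p_{xN}$ approaches

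$$\omega(x)=\int P(E)\,\nu_{a(x),b(x)}(E)\,dE. \tag{3}$$

We interpret this as $\sum_{n<xN}\bar p_n\to\int_0^x\omega$.

We say that the Lanczos spectrum *converges in mean square* if the step functions $a_{\lfloor xN\rfloor}$ and $b_{\lfloor xN\rfloor}$ converge in $L^2(0,1)$. This forces the roughness

$$R_N(x_1,x_2)=\frac1N\sum_{x_1N\le n<x_2N}\left[(a_{n+1}-a_n)^2+(b_{n+1}-b_n)^2\right]$$

to tend to zero for all $0<x_1<x_2<1$. A positive lower bound on $R_N$ therefore excludes every slowly varying profile.

### 2.2 Admissible Hamiltonians and states

Throughout, $\rho$ is a bounded, upper semicontinuous probability density with finite second moment. For a measure $\mu$ write

$$\Sigma(\mu)=\iint\log|E-E'|\,d\mu(E)\,d\mu(E').$$

We call a sequence of pairs $(H,\psi)$ with $N\to\infty$ *admissible* if $\frac1N\sum_i\delta_{E_i}\to\rho$ weakly, the second moments converge to that of $\rho$, and

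$$\frac1{N^2}\Big(\sum_{i\ne j}\log|E_i-E_j|+\sum_i\log w_i\Big)\to\Sigma(\rho). \tag{4}$$

Condition (4) is of the type used in [7]. It prevents a finite fraction of the gaps or weights from being exponentially small in $N$. Convergence of second moments implies $\|H\|=o(\sqrt N)$.

The weight term in (4) vanishes for thermofield double states at fixed temperature. It vanishes in probability for Haar-random states, since $\mathbb E|\log w_i|=O(\log N)$.

The spectral conditions hold in probability for independent levels drawn from $\rho$, by the law of large numbers. They also hold in probability for the ensembles $e^{-\beta_DN\operatorname{Tr}V(H)/4}$ with a confining polynomial $V$. There the spectrum stays in a fixed compact set, and both the empirical measure and the Coulomb energy converge to their equilibrium values [13]. By passing to almost surely convergent subsequences, our conclusions hold in probability in these random cases.

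### 2.3 Equilibrium measures

We use the following standard facts [9]. A compact set $B\subset\mathbb R$ of positive length carries a unique probability measure $\nu_B$ that maximizes $\Sigma$. Its Green function is

$$g_B(z)=\int\log|z-E|\,d\nu_B(E)-\log\operatorname{cap}B\ \ge0 .$$

This function is harmonic off $B$, tends to zero on $B$ outside a set of zero capacity, and increases when $B$ shrinks. For $B=[a-2b,a+2b]$ we have $\nu_B=\nu_{a,b}$ and $\operatorname{cap}B=b$, and $g_B$ vanishes exactly on $B$.

For distinct measures $0\le\mu,\mu'\le\rho$ of equal mass we also have

$$\Sigma(\mu-\mu')=-\int_0^\infty|\hat\mu(k)-\hat\mu'(k)|^2\,\frac{dk}k<0. \tag{5}$$

## 3 Finding the bands of the Lanczos chain

### 3.1 From the density of states to the bands

This subsection recovers the electrostatic description of [4–7] and a formula of Buyarov and Rakhmanov [14]. We derive both from (1), because the intermediate steps are needed later. Fix an admissible sequence.

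Let $H_n$ be the restriction of $H$ to the first $n=\lfloor xN\rfloor$ sites, and give each of its eigenvalues mass $1/N$. Cutting a bond has rank two, so it changes eigenvalue counting functions by $O(1)$. By interlacing, no block of the chain has more eigenvalues outside $[-M,M]$ than $H$ does.

Along a subsequence, these measures therefore converge for all $x$, together with their second moments, to measures $\mu_x$ of mass $x$. The difference $\mu_{x'}-\mu_x$ is the limiting measure of the block between $x$ and $x'$. In particular $\mu_x$ increases to $\mu_1=\rho$. Since $\rho$ is bounded, the potential

$$U_x(z)=\int\log|z-E|\,d\mu_x(E)$$

is continuous in $z\in\mathbb C$ and in $x$. For $x>0$ it diverges as $|z|\to\infty$.

For $\operatorname{Im}z=y>0$, let $D_k(z)=\det(z-H_k)$ and $r_k=D_{k+1}/D_k$. These ratios obey

$$r_k=z-a_k-\frac{b_k^2}{r_{k-1}},\qquad \operatorname{Im}r_k-y=\frac{b_k^2\operatorname{Im}r_{k-1}}{|r_{k-1}|^2}, \tag{6}$$

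so that $y\le\operatorname{Im}r_k\le y+\|H\|^2/y$. Taking logarithms in the second relation and summing gives, at fixed $z$,

$$\frac1{2N}\sum_{k=1}^n\log\frac{\operatorname{Im}r_k}{\operatorname{Im}r_k-y}=\frac1N\log|D_n(z)|-L_N(x)+O\Big(\frac{\log N}N\Big), \tag{7}$$

where $L_N(x)=\frac1N\sum_{k=1}^n\log b_k$.

Every term on the left of (7) is positive. Setting $z=i$ shows that $L_N$ is uniformly bounded above. By (1) and (4), $\int_0^1L_N\,dx\to\Sigma(\rho)/2$. Thus the left side at $z=i$ is an increasing function of $x$ with bounded integral. Helly's selection theorem gives a further subsequence along which $L_N(x)$ has a finite limit $L(x)$ for every $x<1$. By Fatou's lemma,

$$\int_0^1L(x)\,dx\ge\tfrac12\Sigma(\rho). \tag{8}$$

The limit of (7) is

$$\Gamma_x(z)=U_x(z)-L(x).$$

It is nonnegative and nondecreasing in $x$. By continuity, both properties extend to real $z$. We define the *band set* at $0<x<1$ by

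$$B_x=\{E\in\mathbb R:\Gamma_x(E)=0\}.$$

These sets are compact and shrink as $x$ grows. A *gap* is a bounded component of $\mathbb R\setminus B_x$.

To locate the bands, let $\lambda$ be the measure on pairs $(x,E)$ with $\lambda([0,x]\times dE)=d\mu_x(E)$. Its first marginal is uniform and its second is $\rho$. Ordering the two values of $x$ in the double integral gives $\Sigma(\rho)=2\int U_x(E)\,d\lambda$. Hence (8) says that $\int\Gamma_x(E)\,d\lambda\le0$, and the integrand vanishes almost everywhere. Since $\Gamma_x\le\Gamma_{x'}$ for $x'>x$, we conclude that

$$\rho-\mu_x\ \text{is supported on}\ B_x. \tag{9}$$

In words, the Lanczos algorithm has already found all the levels outside $B_x$, to leading order in $N$.

This determines $\mu_x$. For any other measure $0\le\mu\le\rho$ of mass $x$,

$$\Sigma(\mu)-\Sigma(\mu_x)=2\int\Gamma_x\,d(\mu-\mu_x)+\Sigma(\mu-\mu_x)<0, \tag{10}$$

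by (9) and (5). So $\mu_x$ is the unique maximizer of $\Sigma$ among such measures, and $L(x)=\min_{\mathbb R}U_x$. All the limits therefore depend only on $\rho$, and no subsequence is needed. Choosing $E_*\in\bigcap_xB_x$ gives $\Gamma_x=U_x-U_x(E_*)$. Thus $\Gamma_x$ is continuous in $x$ and vanishes as $x\to0$.

Finally, take $0<x<x'<1$. The function $(\Gamma_{x'}-\Gamma_x)/(x'-x)$ is nonnegative and subharmonic. It is harmonic off $B_x$, vanishes on $B_{x'}$, and equals $\log|z|+O(1)$ at infinity. By the maximum principle, off the real axis it lies between $g_{B_x}$ and $g_{B_{x'}}$. Summing over fine partitions gives

$$\Gamma_x(z)=\int_0^xg_{B_s}(z)\,ds,\qquad \operatorname{Im}z\ne0. \tag{11}$$

A measure on the line is determined by its potential off the line. It follows that

$$\mu_{x'}-\mu_x=\int_x^{x'}\nu_{B_s}\,ds,\qquad L(x')-L(x)=\int_x^{x'}\log\operatorname{cap}B_s\,ds. \tag{12}$$

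This also gives the plateau. Cutting the bond at $n$ changes $H$ by $o(\sqrt N)$ in Hilbert–Schmidt norm. The same is then true of $P(H)$ for Lipschitz $P$, and by approximation for bounded continuous $P$. So $\sum_{k<n}\bar p_k\to\int P\,d\mu_x$, which means that

$$\omega(x)=\int P\,d\nu_{B_x}. \tag{13}$$

### 3.2 One band or several

We now show that

> *For an admissible sequence, the Lanczos spectrum converges in mean square if and only if every $B_x$ is an interval. In that case $B_x=[a(x)-2b(x),\,a(x)+2b(x)]$, and (2) and (3) hold.*

Suppose first that every $B_x$ is an interval, and define $a(x),b(x)$ by its endpoints. Then (12) and (13) become (2) and (3). To prove convergence we adapt an argument of Simon [15]. By (12), on any subinterval $[x,x']$ of $(0,1)$,

$$\frac1N\sum a_n\to\int a,\qquad\frac1N\sum(a_n^2+2b_n^2)\to\int(a^2+2b^2),\qquad\frac1N\sum\log b_n\to\int\log b .$$

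The function

$$F(a,b;\tilde a,\tilde b)=(a-\tilde a)^2+2\Big(b^2-\tilde b^2-2\tilde b^2\log\frac b{\tilde b}\Big)$$

is affine in $a$, $a^2+2b^2$ and $\log b$. Since $\log t\le t-1$, it is at least $(a-\tilde a)^2+2(b-\tilde b)^2$.

The endpoints of $B_x$ are monotone. So on $[\epsilon,1-\epsilon]$ we can approximate $a(x),b(x)$ uniformly by step functions $\tilde a,\tilde b$. Then

$$\frac1N\sum F(a_n,b_n;\tilde a,\tilde b)\to\int F(a,b;\tilde a,\tilde b)\,dx,$$

and the right side can be made arbitrarily small. The two ends of the chain are controlled by the second moments of $\mu_\epsilon$ and $\rho-\mu_{1-\epsilon}$, which vanish as $\epsilon\to0$. This proves convergence in mean square.

For the converse we prove a more precise statement. Let $x_1<x_2$ and $u<E_0<v$. Then

$$u,v\in B_{x_2},\quad E_0\notin B_{x_1}\qquad\Longrightarrow\qquad\liminf_{N\to\infty}R_N(x_1,x_2)\ge c>0, \tag{14}$$

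where $c$ depends only on $\rho,x_1,x_2$. If some $B_{x_2}$ has a gap, then continuity of $\Gamma_x$ shows that (14) applies with $x_1$ slightly below $x_2$.

If (14) failed, a diagonal choice would give an admissible sequence with $R_N\to0$. Let $\Pi$ be a subsequential limit of $\frac1N\sum\delta_{(a_n,b_n)}$, summed over this stretch. Cut the stretch into runs of $M$ sites and make the coefficients constant on each run. This is a change of rank $O(N/M)$ plus a change of Hilbert–Schmidt norm $o(\sqrt N)$. Taking $N\to\infty$ and then $M\to\infty$ gives

$$\mu_{x_2}-\mu_{x_1}=\int\nu_{a,b}\,d\Pi .$$

Upper semicontinuity of the logarithm, with the bound on second moments, gives $L(x_2)-L(x_1)\le\int\log b\,d\Pi$. In particular $b>0$ almost everywhere, and

$$\Gamma_{x_2}-\Gamma_{x_1}\ge\int g_{[a-2b,\,a+2b]}\,d\Pi .$$

The left side vanishes at $u$ and $v$, so almost every interval $[a-2b,a+2b]$ contains $[u,v]$. Then $\mu_{x_2}-\mu_{x_1}$ charges every neighborhood of $E_0$. This contradicts (9) and proves (14).

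## 4 Convexity and the shape of the density of states

It remains to decide from $\rho$ whether gaps can occur. We will prove that

> *For an admissible sequence, every gap $(u,v)$ of every $B_x$ satisfies*
> $$\frac1{v-u}\int_u^v\rho(E)\,dE<\frac2{1/\rho(u)+1/\rho(v)}. \tag{15}$$

So the mean density in a gap is below the harmonic mean of the densities at its ends.

The proof is a two-energy version of the estimates of Kotani theory and of Deift and Simon [16], which constrain the density of states where the Lyapunov exponent vanishes. A related result is the log-convexity of equilibrium densities [17].

### 4.1 An inequality for the gaps

Let $u\in B_x$. Since $\Gamma_x(u)=0$ and $\mu_x\le\rho$, as $y\to0$ we have

$$\Gamma_x(u+iy)=\frac12\int\log\Big(1+\frac{y^2}{(u-E)^2}\Big)d\mu_x(E)\le\pi y\,\big(\rho(u)+o(1)\big). \tag{16}$$

Suppose that an interval $I$ has $u$ in its interior and contains $B_s$ for all $s>x_0$, where $0\le x_0<x$. By (11), $\Gamma_x\ge(x-x_0)g_I$. Also $g_I(u+iy)\sim\pi y\,\nu_I(u)$. Therefore

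$$\rho(u)\ge(x-x_0)\,\nu_I(u). \tag{17}$$

In particular $\rho>0$ on $B_x$.

Now take any $u<v$ in $B_x$, and let $h$ be the harmonic mean on the right of (15). We claim that

$$\mu_x\big((u,v)\big)\le\frac{2x}\pi\arctan\frac{\pi(v-u)h}{2x}. \tag{18}$$

On a gap $\mu_x=\rho$, so (18) and $\arctan t<t$ imply (15).

To prove (18), set $z=u+iy$ and $\zeta=v+iy$, and take all arguments in $(0,\pi)$. The eigenvalues $t$ of $H_n$ between $u$ and $v$ are counted by the phase

$$\Theta_n=\sum_t\big[\arg(z-t)-\arg(\zeta-t)\big]=\sum_{k=0}^{n-1}\big[\arg r_k(z)-\arg r_k(\zeta)\big].$$

Both sums equal the continuous change of $\arg D_n$ from $\zeta$ to $z$. Taking $N\to\infty$ and then $y\to0$, we have $\Theta_n/N\to\pi\mu_x((u,v))$.

We compare the two energies through

$$\Delta_k=r_k(z)-\overline{r_k(\zeta)},\qquad\Delta_k'=\Delta_k+(v-u)-2iy .$$

For $k\ge1$ both lie in the upper half-plane, and so does $\Delta_0$. In the recursion (6) the coefficient $a_k$ cancels, leaving

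$$\Delta_k'=\frac{b_k^2\,\Delta_{k-1}}{r_{k-1}(z)\,\overline{r_{k-1}(\zeta)}} .$$

Taking arguments removes $b_k$ as well:

$$\arg r_{k-1}(z)-\arg r_{k-1}(\zeta)=\arg\Delta_{k-1}-\arg\Delta_k'.$$

No multiple of $2\pi$ appears, because both sides lie in $(-\pi,\pi)$. Summing over $k$ gives

$$\Theta_n\le\pi+\sum_{k=1}^n\big(\arg\Delta_k-\arg\Delta_k'\big).$$

Let $T_k=\operatorname{Im}\Delta_k\ge2y$. To go from $\Delta_k$ to $\Delta_k'$, first move horizontally by $v-u$ at height $T_k$. This subtends an angle of at most $2\arctan\frac{v-u}{2T_k}$ at the origin. Then move down by $2y$, which subtends at most $\arcsin(2y/T_k)\le\pi y/T_k$. Put $\tau=\frac1N\sum_{k=1}^n1/T_k$. Concavity of the arctangent gives

$$\frac{\Theta_n}N\le\frac{2n}N\arctan\frac{(v-u)N\tau}{2n}+\pi y\tau+\frac\pi N. \tag{19}$$

It remains to bound $\tau$. Since $T_k=\operatorname{Im}r_k(z)+\operatorname{Im}r_k(\zeta)$, the Cauchy–Schwarz inequality gives, for any $\theta\in[0,1]$,

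$$\frac1{T_k}\le\frac{\theta^2}{\operatorname{Im}r_k(z)}+\frac{(1-\theta)^2}{\operatorname{Im}r_k(\zeta)} .$$

Each logarithm on the left of (7) is at least $y/\operatorname{Im}r_k$. Together with (16), this gives

$$\limsup_{N\to\infty}\tau\le\frac2y\big[\theta^2\Gamma_x(z)+(1-\theta)^2\Gamma_x(\zeta)\big]\le2\pi\big[\theta^2\rho(u)+(1-\theta)^2\rho(v)\big]+o(1)$$

as $y\to0$. The choice $\theta=\rho(v)/(\rho(u)+\rho(v))$ makes the right side $\pi h+o(1)$. Inserting this in (19) and letting $y\to0$ proves (18).

### 4.2 The continuum limit

We can now prove the positive half of the main result.

> *If $\rho^{-2}$ is convex, the Lanczos spectrum of every admissible sequence converges in mean square. The limits $a(x),b(x)$ are continuous on $(0,1)$, depend only on $\rho$, and satisfy (2) and (3).*

Let $u<v$ lie in $B_x$, and suppose that $\rho^{-2}$ is convex on $[u,v]$. Then it lies below its chord $\ell$, so

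$$\int_u^v\rho\,dE\ge\int_u^v\frac{dE}{\sqrt{\ell(E)}}=\frac{2(v-u)}{\sqrt{\ell(u)}+\sqrt{\ell(v)}}=(v-u)h .$$

This is where the exponent 2 enters. Comparing with (18),

$$(\rho-\mu_x)\big((u,v)\big)>0. \tag{20}$$

By (9), $(u,v)$ cannot be a gap. So if $\rho^{-2}$ is convex everywhere, each $B_x$ is an interval and Sec. 3.2 applies.

To see that the endpoints are continuous, note first that $B_x=\bigcap_{s<x}B_s$, because $\Gamma_x$ is continuous in $x$. This gives continuity from the left. Next, $\rho-\mu_x$ is the increasing limit of $\rho-\mu_s$ as $s\downarrow x$. It is therefore supported on the closure of $\bigcup_{s>x}B_s$. By (20) its support is all of $B_x$, which gives continuity from the right.

The limit is easy to identify in practice. Any solution of (2) with shrinking intervals satisfies the conditions used in (10), so it agrees with ours almost everywhere. For example, the standard Gaussian density is log-concave. Writing a Gaussian variable as $r\cos\phi$ in polar coordinates gives $a(x)=0$ and $b(x)^2=\frac12\log(1/x)$.

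### 4.3 No weaker local condition suffices

The argument above was local. For a positive $C^2$ density, it shows that every gap contains an energy where $(\rho^{-2})''<0$, that is, where $S''>2S'^2$. The converse also holds.

> *Let $\rho$ be positive and $C^2$ near $E_0$, with $(\rho^{-2})''(E_0)<0$. Then some bounded density, proportional to $\rho$ on a neighborhood $W$ of $E_0$, has a gap inside $W$.*

Choose a concave parabola that is tangent to $\rho^{-2}$ at $E_0$ and lies strictly above it elsewhere on a small closed interval $W$ around $E_0$. Let $I$ be the interval between its roots. The inverse square root of the parabola equals $x_0\nu_I$ for some $x_0>0$. Thus $\rho\ge x_0\nu_I$ on $W$, with equality only at $E_0$.

Redefine $\rho$ to be a large constant $M$ on the closure of $I\setminus W$, and zero outside $I$. We may ignore normalization, since rescaling $\rho$ and $x$ together leaves $B_x$ unchanged. Take $x=x_0+1/M$. Then $\rho(E_0)<x\nu_I(E_0)$, so $E_0\notin B_x$ by (17).

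As a competitor in (10), take $\min(\rho,x_0\nu_I)$ and spread the missing mass uniformly over a fixed interval inside $I\setminus W$. As $M\to\infty$ the missing mass vanishes, and the value of $\Sigma$ tends to $\Sigma(x_0\nu_I)$. Now $\Sigma$ is upper semicontinuous, and $x_0\nu_I$ is its unique maximizer among measures of mass $x_0$ on $I$. Hence $\mu_x\to x_0\nu_I$ weakly.

For large $M$, it follows that $\rho-\mu_x$ has positive mass in $W$ on both sides of $E_0$. By (9), $B_x$ meets both sides, and the gap containing $E_0$ lies in $W$.

## 5 Unimodal random matrix theories without a continuum limit

### 5.1 A simple example

If every $B_x$ is an interval, then (12) shows that $U_1$ is nonincreasing to the left of $E_*$ and nondecreasing to the right. Take $\rho$ proportional to $2$ on $[0,\frac18]$ and to $1$ on $(\frac18,1]$. This density is unimodal, and

$$U_1'(E)\propto\log\frac E{1-E}+\log\frac E{|E-\frac18|} .$$

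The derivative is positive near $E=\frac18$, but at $E=\frac14$ it is proportional to $\log\frac23<0$. So some $B_x$ has a gap, and unimodality is not enough.

### 5.2 Every exponent above two

We now prove the negative half of the main result, within RMT.

> *For every $p>2$ and $0<\epsilon<\frac12$ there is a polynomial potential with the following properties. Its density of states is $\rho=Q(E)\sqrt{E(1-E)}$ on $[0,1]$, where $Q$ is a polynomial positive on $\mathbb R$. The function $\rho^{-p}$ is convex. For all $\epsilon\le x_1<x_2\le1-\epsilon$ there is $c>0$ such that every admissible sequence with this density has $\liminf R_N(x_1,x_2)\ge c$.*

The idea is to place a narrow peak next to a weak shoulder. The algorithm exhausts the shoulder almost at once, but resolves the peak very slowly.

We first isolate what is needed. Suppose that a density on $[0,1]$ satisfies, for some $0<\delta<\eta<1$ and some $M$,

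$$\rho(\eta)<\epsilon\,\nu_{[0,1]}(\eta), \tag{21}$$

$$\int_\eta^1\rho>1-\epsilon,\qquad\sup_{[\eta,1]}\rho<M, \tag{22}$$

$$\Big(\int_0^\delta\rho\Big)^2\log\frac1\delta>2M. \tag{23}$$

Let $\epsilon\le x\le1-\epsilon$. All band sets lie in $[0,1]$, because $U_s$ increases away from this interval. So (17) and (21) give $\eta\notin B_x$.

By (22), $\mu_x$ has too little mass to equal $\rho$ on $[\eta,1]$. Hence $B_x$ meets $(\eta,1]$.

Again by (22), there is a competitor in (10) of mass $x$ whose density is below $M$. It has $\Sigma\ge-2M$. If $\mu_x$ equaled $\rho$ on $[0,\delta]$, then (23) would give $\Sigma(\mu_x)<-2M$, since $\log|E-E'|\le0$ on $[0,1]$. This is impossible, so $B_x$ also meets $[0,\delta]$.

Thus (14) applies, with $E_0=\eta$, whenever $\epsilon\le x_1<x_2\le1-\epsilon$.

Next we satisfy these conditions with $\rho^{-p}$ convex. Let $\rho_0(E)=(1-1/p)E^{-1/p}$. Because $1/p<\frac12$, this diverges more slowly at zero than $\nu_{[0,1]}$. We can therefore fix $\eta$ so small that

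$$\rho_0(\eta)<\epsilon\,\nu_{[0,1]}(\eta),\qquad\int_0^\eta\rho_0<\frac\epsilon4 .$$

Set $M=2\rho_0(\eta)$ and $m=\epsilon/4$. On $[0,1]$ define

$$\rho_\delta(E)=\frac1{Z_\delta}\min\Big\{\frac m\delta,\ (1-m)\rho_0(E-\delta)\Big\},$$

where the second entry is infinite for $E\le\delta$ and $Z_\delta$ normalizes the density. Then $\rho_\delta^{-p}$ is the maximum of a constant and a linear function, so it is convex. As $\delta\to0$ we have $Z_\delta\to1$, the mass of $[0,\delta]$ tends to $m$, and $\rho_\delta\to(1-m)\rho_0$ uniformly on $[\eta,1]$. So (21)–(23) hold for small $\delta$, which we now fix.

We then make the density polynomial. For small $\kappa>0$, let $\Phi_1$ be a mollification of $\rho_\delta^{-p}$ at scale $\kappa$, plus $\kappa E^2$. Here $\rho_\delta^{-p}$ is first extended linearly beyond $[0,1]$. Let $\Phi_2=\kappa[E(1-E)]^{-p/2}$, and take the smoothed maximum

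$$\Phi=\tfrac12\big(\Phi_1+\Phi_2+\chi(\Phi_1-\Phi_2)\big),$$

where $\chi$ is smooth, convex, and equal to $|t|$ for $|t|\ge\kappa$. Then $\Phi''\ge\min(\Phi_1'',\Phi_2'')>0$, and $\Phi=\Phi_2$ near the endpoints. Hence

$$\Phi^{-1/p}=f(E)\sqrt{E(1-E)},$$

with $f$ smooth and positive on $[0,1]$.

The quantity $[E(1-E)]^{2+p/2}\Phi''$ is a continuous expression in $f,f',f''$, and it is strictly positive on the closed interval. Convexity therefore survives small $C^2$ changes of $f$. Replace $f$ by $Q=Q_0^2+\kappa'$, where the polynomial $Q_0$ approximates $\sqrt f$ in $C^2$ and $\kappa'>0$ is small, and then normalize. As the approximations improve, the resulting density converges to $\rho_\delta$ on $(0,1)$ and is at most $\rho_\delta+o(1)$ uniformly. The strict inequalities (21)–(23) persist.

Finally, let $V'/4$ be the polynomial part at infinity of $\pi Q(z)\sqrt{z(z-1)}$. Comparing jumps across $[0,1]$ gives

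$$\frac{V'(z)}4-\int\frac{\rho(E)\,dE}{z-E}=\pi Q(z)\sqrt{z(z-1)} .$$

So $V/4-U_1$ is constant on $[0,1]$. Since $Q>0$ on $\mathbb R$, it increases strictly away from this interval. These are the equilibrium conditions for the ensemble $e^{-\beta_DN\operatorname{Tr}V/4}$, so $\rho$ is its density of states. This completes the construction.

### 5.3 Consequences for the mean, the variance and the plateau

These are regular one-cut ensembles, and they have the usual Wigner–Dyson statistics in the bulk [18]. Yet for a Haar-random or thermofield double initial state, their roughness is bounded below independently of $N$, with probability tending to one. Fluctuations of variance $O(1/N)$ about a continuous mean would instead give $R_N\to0$.

Nor can (2) and (3) be rescued by inserting coarse-grained coefficients. Let $\bar a,\bar b$ be weak $L^2$ limits of the Lanczos coefficients along a subsequence. They are not strong limits, so

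$$\int_0^1(\bar a^2+2\bar b^2)\,dx<\lim_{N\to\infty}\frac1N\operatorname{Tr}H^2=\int E^2\rho(E)\,dE .$$

With $\bar a,\bar b$ inserted, (2) therefore gives the wrong second moment. For $P\propto1+E^2$, the plateau (3) has total probability strictly less than one.

## 6 Discussion

Within the admissible class, the continuum formulas for the density of states and the plateau hold whenever the square of the mean level spacing is a convex function of energy. This covers every concave entropy, whatever the level statistics. No larger exponent works, even for one-cut polynomial matrix models. For smooth densities, no weaker local condition excludes gaps.

One conclusion of [1] survives in all admissible cases. By (13), the plateau of a smooth state depends on the Hamiltonian only through $\rho$, although the mean coefficients no longer give it through (3). Our examples also leave open the conjecture that a chaotic system has the Lanczos statistics of an RMT with the same density of states. They do show that the RMT side of this comparison can have variance of order one for a unimodal density. A large Lanczos variance is then no evidence of integrability.

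Several questions remain. Our convergence is in mean square and comes without a rate. Does convexity of $\rho^{-2}$ also imply the $1/N$ covariance formula of [1,2] in RMT? Can condition (4) be proved for a specific interacting spin chain? Finally, the construction in Sec. 5.2 gives no useful bound on the degree of $V$. It would be interesting to find the simplest potential with a unimodal density of states and no continuum limit.
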